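# Uncorrected least squares for linear prediction with unbounded coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction of an arbitrary sequence in $[-1,1]$ under squared loss, in competition with the best linear predictor of order $p$ in hindsight. The known logarithmic regret bounds depend on the norm of that predictor or on the conditioning of the data. For general features, such dependence is unavoidable. We prove that it is unnecessary for the lagged features of linear prediction. The minimax regret over $T$ steps against all of $\mathbb R^p$ is $(1+o(1))\,p\ln(T/p)$ as $T/p\to\infty$, uniformly in $p$. It is attained by uncorrected least squares without regularization, after a first stage whose total loss is $O(p)$. At $T=p^2$, the regret is $p\ln p+O(p)$, whereas the Vovk–Azoury–Warmuth forecaster suffers $\Omega(p^{3/2})$ with every ridge penalty. We also obtain the minimax rate of linear prediction over all bounded stationary processes.

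## 1 Introduction

Linear prediction forecasts the next value of a sequence by a weighted sum of the last $p$ values. A universal predictor should do nearly as well as the best weights $\mathbf a\in\mathbb R^p$ on every bounded sequence (Singer and Feder 1999). The standard guarantee is that, with a ridge penalty $\alpha>0$, the loss over $T$ steps exceeds that of $\mathbf a$ by at most
$$\alpha\|\mathbf a\|^2+p\ln(1+T/\alpha)\tag{1}$$
(Vovk 2001; Azoury and Warmuth 2001; Singer, Kozat, and Feder 2002). This bound is not uniform in $\mathbf a$. Even for a stable autoregression, $\|\mathbf a\|$ can be exponential in $p$, and then (1) is $\Omega(p^2)$ for every $\alpha$.

Bartlett et al. (2015) and Gaillard et al. (2019) asked whether the regret of linear regression can be bounded uniformly over $\mathbb R^p$. Chen et al. (2026) showed that, when an adversary chooses the features, this is possible for $p=1$, but not even sublinear regret is possible for $p\ge2$. That result does not cover linear prediction, where the features are the past targets. To our knowledge, the minimax regret of this classical case has remained open. We determine it, including the leading constant.

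Our starting point is the *uncorrected* least squares of Osogami (2020). In temporal difference learning, the unobserved part of a target is conventionally filled in with the current estimate. Osogami sets it to zero instead, which changes the coefficient matrix by a rank-one boundary term. We treat the value to be predicted in the same way. With lagged features, the uncorrected matrix of order $m+1$ is then exactly the joint Gram matrix of the targets and features of order $m$. Prediction errors at one order therefore force the determinant at the next order to be large.

We show that a loss of $O(p)$ suffices to raise the determinant of order $p$ to $p!$. From then on, the data do the work of the ridge penalty.

## 2 Related work

With a ridge penalty, the uncorrected prediction is the forecaster of Vovk (2001) and Azoury and Warmuth (2001), and inequality (7) below is theirs. It remains the standard tool. For example, Ran-Milo, Assos, and Hazan (2026) apply it to linear dynamical systems, with a bound on the coefficients as an input. Gaillard et al. (2019) obtain uniform regret when all features are known in advance. When the features arrive sequentially, their bound depends on the smallest positive eigenvalues of Gram matrices. Chen et al. (2026) recover sublinear uniform regret for features with smooth conditional distributions. We assume only boundedness.

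Singer and Feder (1999) mix least-squares predictors of different orders. Singer, Kozat, and Feder (2002) show that the coefficient of $\ln T$ in (1) is optimal for fixed $p$. Our lower bound holds jointly in $p$ and $T$. It follows the Bayesian approach of Vovk (2001) and uses the large volume of the set of bounded trigonometric polynomials (Kashin 1980). The passage to stationary processes follows the treatment of Markov chains by Han, Jana, and Wu (2021).

The identities in Lemma 1 are classical in least-squares lattice filtering (Lee, Morf, and Friedlander 1981). Exponential weighting (Kivinen and Warmuth 1999) with a growing set of experts (Mourtada and Maillard 2017) is also standard. The new ingredients are to admit orders according to the learner's own loss, and the resulting determinant bound in Lemma 3.

## 3 Uncorrected linear prediction

### 3.1 Settings

Let $y_{1-p},y_{2-p},\ldots$ be a sequence in $[-1,1]$. The initial values $y_{1-p},\ldots,y_0$ are arbitrary and are given to the learner. At each step $t\ge1$, the learner outputs $\hat y_t$ and then observes $y_t$. Let $\boldsymbol\phi_t=(y_{t-1},\ldots,y_{t-p})^\top$ and
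$$L_T(\mathbf a)=\sum_{t=1}^T(y_t-\mathbf a^\top\boldsymbol\phi_t)^2,\qquad \mathrm{Reg}_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{\mathbf a\in\mathbb R^p}L_T(\mathbf a).$$
The minimax regret $R(p,T)$ is the infimum over learners of the supremum of $\mathrm{Reg}_T$ over sequences.

We write $\ln^+x=\max(\ln x,0)$. To *clip* a number is to project it onto $[-1,1]$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

### 3.2 Corrected and uncorrected predictions

For $0\le m\le p$, let $\boldsymbol\phi_{m,s}=(y_{s-1},\ldots,y_{s-m})^\top$. The regression of order $m$ uses every row for which $m$ lags are available:
$$\mathbf A_{m,t}=\sum_{s=m-p+1}^{t}\boldsymbol\phi_{m,s}\boldsymbol\phi_{m,s}^\top,\qquad \mathbf b_{m,t}=\sum_{s=m-p+1}^{t}\boldsymbol\phi_{m,s}\,y_s.\tag{2}$$
Let $E_{m,t}$ be the minimum residual sum of squares on these rows, so that $E_{p,T}=\min_{\mathbf a}L_T(\mathbf a)$. Let $D_{m,t}=\det\mathbf A_{m,t}$, with $D_{0,t}=1$. Both $E_{m,t}$ and $D_{m,t}$ are nondecreasing in $t$.

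At step $t$, the features of the last row are known, but its target is not. If we replace the target by its own fitted value, the row cancels from the normal equations. If we replace it by zero, the row stays in the matrix. These choices give the corrected and uncorrected predictions:
$$y^{\rm Cor}_{m,t}=\boldsymbol\phi_{m,t}^\top\mathbf A_{m,t-1}^{-1}\mathbf b_{m,t-1},\qquad y^{\rm Unc}_{m,t}=\boldsymbol\phi_{m,t}^\top\mathbf A_{m,t}^{-1}\mathbf b_{m,t-1}.\tag{3}$$
Both are zero for $m=0$. The inverses may be read as pseudo-inverses, although Lemma 3 shows that our algorithm inverts only nonsingular matrices.

**Lemma 1.** *For $0\le m<p$ and $t\ge0$, we have*
$$D_{m+1,t+1}=D_{m,t}\,E_{m,t}.\tag{4}$$
*For $0\le m\le p$ and $t\ge1$ with $D_{m,t-1}>0$, let $\gamma_{m,t}=D_{m,t-1}/D_{m,t}\in(0,1]$. Then*
$$y^{\rm Unc}_{m,t}=\gamma_{m,t}\,y^{\rm Cor}_{m,t},\tag{5}$$
$$E_{m,t}-E_{m,t-1}=\gamma_{m,t}\,(y_t-y^{\rm Cor}_{m,t})^2,\tag{6}$$
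$$(y_t-y^{\rm Unc}_{m,t})^2\le E_{m,t}-E_{m,t-1}+\ln(D_{m,t}/D_{m,t-1}).\tag{7}$$

By (7), the uncorrected prediction has small regret once the determinant is large. The corrected prediction has a complementary property: its errors give a lower bound on the next determinant.

**Lemma 2.** *Let $m<p$, $0\le r<t$, and $D_{m,r}>0$, and let $k$ be a positive integer. If the clipped corrected predictions of order $m$ have total loss at least $7k$ in steps $r+1,\ldots,t$, then*
$$D_{m+1,t+1}\ge 3k\,D_{m,t}^{1-1/k}\,D_{m,r}^{1/k}.\tag{8}$$

### 3.3 Algorithm and regret

One could use the orders one at a time, each until it has lost a constant. Lemma 2 would then give only a constant factor per order. We instead keep all admitted orders in a mixture. Each unit of our loss is then also incurred, up to a constant factor, by every admitted order, so Lemma 2 applies with $k$ as large as a multiple of $p$.

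**Algorithm 1.** Let $\Lambda_t$ be the learner's total loss through step $t$, with $\Lambda_0=0$. For $0\le n\le3p$, let $t_n$ be the first $t\ge0$ with $\Lambda_t\ge14n$. Initially, only order $0$ is admitted, and it has weight 1.

*First stage* ($t\le t_{3p}$).

1. Predict the weighted average of the clipped values $y^{\rm Cor}_{m,t}$ over the admitted orders.
2. Observe $y_t$. Multiply each weight by $e^{-\ell/8}$, where $\ell$ is the loss of that order's clipped prediction, and normalize the weights.
3. If $t=t_{3m}$ for some $1\le m<p$, halve all weights and admit order $m$ with weight $1/2$.

*Second stage* ($t>t_{3p}$). Predict the clipped value of $y^{\rm Unc}_{p,t}$.

The algorithm does not need to know $T$. With rank-one updates, a step takes $O(p^3)$ arithmetic operations in the first stage and $O(p^2)$ in the second.

**Lemma 3.** *For all integers $m,j\ge0$ with $3m+j\le3p$ and $t_{3m+j}<\infty$, we have*
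$$D_{m,\,t_{3m+j}}\ge\frac{(m+j)!}{j!}.\tag{9}$$

In particular, the second stage starts with a determinant of at least $p!$. This gives our main result.

**Theorem 1.** *For every $p,T\ge1$ and every sequence in $[-1,1]$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le p\ln^+(T/p)+47p.$$

### 3.4 Optimality

**Theorem 2.** *For every $p\ge1$ and $T\ge3p$, we have*
$$R(p,T)\ge p\ln(T/p)-2p\ln\ln(T/p)-Cp.$$
*The bound holds even if the initial values are zero and all later values are $\pm1$.*

Theorems 1 and 2 show that $R(p,T)=(1+o(1))\,p\ln(T/p)$ as $T/p\to\infty$, however $p$ varies. The next proposition shows that no choice of penalty makes the forecaster behind (1) attain this rate.

**Proposition 1.** *Let $p$ be sufficiently large and $T=p^2$. For every $\alpha>0$, the forecaster*
$$\hat y_t=\boldsymbol\phi_t^\top(\alpha\mathbf I+\mathbf A_{p,t})^{-1}\mathbf b_{p,t-1}$$
*has $\mathrm{Reg}_T\ge c\,p^{3/2}$ on some sequence in $[-1,1]$.*

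## 4 Consequences

First, the range of the sequence need not be known.

**Corollary 1.** *For each $p$, there is a learner that satisfies, on every real sequence and for every $T$,*
$$\mathrm{Reg}_T\le6\,\big(p\ln^+(T/p)+48p\big)\max_{1-p\le t\le T}y_t^2.$$

Second, self-normalized martingale bounds usually require a regularizer (Abbasi-Yadkori, Pál, and Szepesvári 2011), which cannot be removed in general (Chen et al. 2026). It can be removed for bounded autoregressions.

**Corollary 2.** *Let $(y_t)$ be an adapted process in $[-1,1]$ such that $\xi_t=y_t-\mathbf a^\top\boldsymbol\phi_t$ is a martingale difference sequence for some $\mathbf a\in\mathbb R^p$. Let $\mathbf s_T=\sum_{t=1}^T\boldsymbol\phi_t\xi_t$. With probability at least $1-\delta$, simultaneously for all $T$,*
$$\mathbf s_T^\top\mathbf A_{p,T}^{\dagger}\mathbf s_T\le p\ln^+(T/p)+47p+2\ln(1/\delta).$$

Finally, consider predicting one value of a stationary process from $n$ observations. Define
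$$\Delta(p,n)=\inf_g\sup\Big\{\mathbb E\big(y_{n+1}-g(y_1,\ldots,y_n)\big)^2-\min_{\mathbf a\in\mathbb R^p}\mathbb E\big(y_{n+1}-\mathbf a^\top\boldsymbol\phi_{n+1}\big)^2\Big\}.$$
The supremum is over all stationary processes in $[-1,1]$, with no condition on mixing or on the spectrum.

**Theorem 3.** *If $n/p$ exceeds an absolute constant, then*
$$c\,\frac pn\ln\frac np\le\Delta(p,n)\le C\,\frac pn\ln\frac np.$$

For independent examples, the corresponding rate is $p/n$ (Forster and Warmuth 2002). Dependence thus costs a factor of order $\ln(n/p)$.

## 5 Conclusion

Linear prediction of a bounded sequence admits logarithmic regret with no restriction on the coefficients. Uncorrected least squares attains the minimax regret to first order, once a loss of $O(p)$ has been spent on making its determinant large. Our bounds differ by $O(p\ln\ln(T/p))$, and we have not determined the second-order term.

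## A Proofs

We give the proofs in the order in which the results are stated.

### A.1 Proof of Lemma 1

Because $\boldsymbol\phi_{m+1,s+1}=(y_s,\boldsymbol\phi_{m,s}^\top)^\top$, definition (2) gives
$$\mathbf A_{m+1,t+1}=\begin{pmatrix}\sum_{s=m-p+1}^ty_s^2&\mathbf b_{m,t}^\top\\ \mathbf b_{m,t}&\mathbf A_{m,t}\end{pmatrix}.$$
This is the Gram matrix of the target column and the $m$ feature columns. Its determinant is the Gram determinant of the features times the squared distance of the target from their span, which is (4).

For the remaining claims, we drop the index $m$. Let $q=\boldsymbol\phi_t^\top\mathbf A_{t-1}^{-1}\boldsymbol\phi_t$. The matrix determinant lemma gives $\gamma_t=1/(1+q)$. The Sherman–Morrison formula gives $\mathbf A_t^{-1}\boldsymbol\phi_t=\gamma_t\mathbf A_{t-1}^{-1}\boldsymbol\phi_t$, and (5) follows.

Writing the coefficient vector as $\mathbf A_{t-1}^{-1}\mathbf b_{t-1}+\mathbf v$, we obtain
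$$E_t-E_{t-1}=\min_{\mathbf v}\Big\{\mathbf v^\top\mathbf A_{t-1}\mathbf v+(y_t-y_t^{\rm Cor}-\mathbf v^\top\boldsymbol\phi_t)^2\Big\}=\frac{(y_t-y_t^{\rm Cor})^2}{1+q},$$
which is (6). By (5) and (6),
$$\begin{aligned}(y_t-y_t^{\rm Unc})^2-(E_t-E_{t-1})&=(1-\gamma_t)\,y_t^2-\gamma_t(1-\gamma_t)(y_t^{\rm Cor})^2\\&\le1-\gamma_t\le\ln(1/\gamma_t).\end{aligned}$$
This proves (7). ∎

### A.2 Proof of Lemma 2

Let $Q=D_{m,r}/D_{m,t}=\prod_{s=r+1}^t\gamma_{m,s}$. Every factor is at most 1, so fewer than $k$ of the steps have $\gamma_{m,s}<Q^{1/k}$. A clipped prediction loses at most 4 in a step. The other steps therefore account for a loss of at least $3k$.

Clipping does not increase the loss. Summing (6) over those other steps thus gives $E_{m,t}\ge3k\,Q^{1/k}$. Substituting this into (4) yields (8). ∎

### A.3 Proof of Lemma 3

The learner loses at most 4 per step. Hence the finite $t_n$ are strictly increasing, and $14n\le\Lambda_{t_n}<14n+4$.

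We first bound the loss of an admitted order from below. For $y\in[-1,1]$, the function $x\mapsto e^{-(y-x)^2/8}$ is concave on $[-1,1]$. The normalizing constant in the weight update is therefore at most $e^{-(y_t-\hat y_t)^2/8}$. So an order with loss $\ell$ has its weight multiplied by at least $e^{((y_t-\hat y_t)^2-\ell)/8}$.

Let $k\ge2$, $3m+k\le3p$, and $t_{3m+k}<\infty$. Let $\ell_{m,k}$ be the total loss of order $m$ in steps $t_{3m}+1,\ldots,t_{3m+k}$. During these steps, its weight starts at $1/2$ or more, is halved at most $k/3$ times, and never exceeds 1. Thus
$$\begin{aligned}\ell_{m,k}&\ge\Lambda_{t_{3m+k}}-\Lambda_{t_{3m}}-8(1+k/3)\ln2\\&\ge14k-4-8(1+k/3)\ln2\\&\ge7k.\end{aligned}\tag{10}$$

We now prove (9) by induction on $m$, for all $j$ at once. Both sides equal 1 for $m=0$. Suppose that (9) holds for $m$, and consider an admissible pair $(m+1,j)$. Put $k=j+2$, $r=t_{3m}$, and $t=t_{3m+k}$. Then $t_{3(m+1)+j}\ge t+1$, and
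$$\begin{aligned}D_{m+1,\,t_{3(m+1)+j}}&\ge3k\,D_{m,t}^{1-1/k}D_{m,r}^{1/k}\\&\ge3k\left(\frac{(m+k)!}{k!}\right)^{1-1/k}(m!)^{1/k}\\&=3k\,\frac{(m+k)!}{k!}\binom{m+k}{k}^{-1/k}\\&\ge\frac{3k^2}{e}\,\frac{(m+k-1)!}{k!}\\&\ge\frac{(m+k-1)!}{(k-2)!}=\frac{(m+1+j)!}{j!}.\end{aligned}$$
Here, the first inequality uses Lemma 2 with (10), the second uses the induction hypothesis, and the third uses $\binom{m+k}{k}\le(e(m+k)/k)^k$. The induction is complete. ∎

### A.4 Proof of Theorem 1

The loss in the first stage is at most $42p+4$. This proves the theorem if $T\le t_{3p}$.

Otherwise, let $\tau=t_{3p}$. Lemma 3 gives $D_{p,\tau}\ge p!\ge(p/e)^p$, and Hadamard's inequality gives $D_{p,T}\le T^p$. Summing (7), we have
$$\begin{aligned}\sum_{t=\tau+1}^T(y_t-\hat y_t)^2&\le E_{p,T}-E_{p,\tau}+\ln\frac{D_{p,T}}{D_{p,\tau}}\\&\le\min_{\mathbf a}L_T(\mathbf a)+p\ln(T/p)+p.\end{aligned}$$
Adding the two stages and using $43p+4\le47p$ gives the theorem. ∎

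### A.5 Proof of Theorem 2

Let $K=T/p$. Since $R(p,T)\ge0$, we may enlarge $C$ and assume that $K$ exceeds a large absolute constant. Put
$$\rho^2=\frac1{\ln K},\qquad\delta^2=\frac1{8\ln^2K},$$
so that $\rho\le1/2$ and $\delta\le1/4$.

*The prior.* Let $s_1,\ldots,s_p$ be independent and uniform on $[-1/2,1/2]$. Let $x_j=2\pi j/p$ and $\omega_k=\min(k,p+1-k)/p$. Define
$$a_k=\frac{\delta\,\omega_k}{p}\sum_{j=1}^ps_j\,(\cos kx_j+\sin kx_j),\qquad k=1,\ldots,p.$$
The matrix with entries $(\cos kx_j+\sin kx_j)/\sqrt p$ is orthogonal. Also, $\omega_k\ge k(p+1-k)/p^2$, so $\prod_k\omega_k\ge e^{-2p}$. The differential entropy of $\mathbf a$ therefore satisfies
$$2h(\mathbf a)\ge p\ln(\delta^2/p)-4p.\tag{11}$$

We claim that $a(z)=\sum_ka_kz^k$ satisfies $|a(z)|\le\delta$ for $|z|=1$. With $d=\lceil p/2\rceil$ and $d'=p+1-d$, we have
$$\omega(z):=\sum_k\omega_kz^k=\frac zp\,(1+\cdots+z^{d-1})(1+\cdots+z^{d'-1}).$$
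The Cauchy–Schwarz inequality and the discrete Parseval identity give $p^{-1}\sum_j|\omega(ze^{\pm ix_j})|\le\sqrt{dd'}/p\le1$. The claim now follows from
$$a(z)=\frac\delta p\sum_js_j\Big(\frac{1-i}2\,\omega(ze^{ix_j})+\frac{1+i}2\,\omega(ze^{-ix_j})\Big).$$

*The sequence.* Set the initial values to zero. Let $\mu_t$ be the projection of $\mathbf a^\top\boldsymbol\phi_t$ onto $[-\rho,\rho]$. Given $\mathbf a$ and the past, draw $y_t\in\{-1,1\}$ with mean $\mu_t$. Write
$$\xi_t=y_t-\mu_t,\qquad r_t=\mu_t-\mathbf a^\top\boldsymbol\phi_t.$$
Norms of sequences below are Euclidean norms over $1\le t\le T$.

Let $w(z)=a(z)/(1-a(z))=\sum_{k\ge1}w_kz^k$. We have $|w|\le2\delta\le1/2$ on the closed unit disk. Hence $\sum_kw_k^2\le4\delta^2$, and convolution with $w$ has operator norm at most $1/2$. From $y=a*y+\xi+r$, we get $\mathbf a^\top\boldsymbol\phi_t=(w*\xi)_t+(w*r)_t$. Therefore,
$$|r_t|=(|\mathbf a^\top\boldsymbol\phi_t|-\rho)_+\le(|(w*\xi)_t|-\rho)_++|(w*r)_t|,$$
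and so $\|r\|\le2\,\|(|w*\xi|-\rho)_+\|$.

Given $\mathbf a$, the Azuma–Hoeffding inequality yields $\Pr(|(w*\xi)_t|>x)\le2e^{-x^2/(8\delta^2)}$. Integrating this tail, we obtain
$$\mathbb E\|r\|^2\le64\,\delta^2\,T\,e^{-\rho^2/(8\delta^2)}=64\,\delta^2p\le4p.\tag{12}$$

*The determinant.* Iterating (4) gives
$$D_{p,T}=\prod_{m=0}^{p-1}E_{m,T-p+m}\ge E_{p,T-p}^{\,p}\ge1.$$
The first inequality holds because removing rows or adding features cannot increase the residual. The second holds because $\boldsymbol\phi_1=\mathbf0$ and $y_1^2=1$.

Run Algorithm 1 on the sequence. At each step, the event $y_t\hat y_t\le0$ has conditional probability at least $1/4$, and it causes a loss of at least 1. By the Azuma–Hoeffding inequality, the loss in the first $T-p\ge T/2$ steps is at least $T/16$ with probability at least $1-e^{-T/64}$. On that event, Theorem 1 gives $E_{p,T-p}\ge T/32$, because $K$ is large. Thus
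$$\mathbb E\ln D_{p,T}\ge p\ln T-Cp.\tag{13}$$

*The regret.* Let $\hat{\mathbf a}$ minimize $L_T$, and let $\bar\mu_t=\mathbb E[\mu_t\mid y_1,\ldots,y_{t-1}]$. Define
$$S=\sum_{t=1}^T\mathbb E(\mu_t-\bar\mu_t)^2,\qquad X=\mathbb E\,(\mathbf a-\hat{\mathbf a})^\top\mathbf A_{p,T}(\mathbf a-\hat{\mathbf a}).$$
Every learner has expected loss at least $\mathbb E\|\xi\|^2+S$. Since $r_t$ is determined by $\mathbf a$ and the past, $\mathbb EL_T(\hat{\mathbf a})=\mathbb E\|\xi\|^2+\mathbb E\|r\|^2-X$. By (12),
$$R(p,T)\ge S+X-4p.\tag{14}$$

The relative entropy between two laws on $\{-1,1\}$ with means $\mu,\nu\in[-\rho,\rho]$ is at most $(\mu-\nu)^2/(2(1-\rho^2))$, because its second derivative in $\mu$ is $1/(1-\mu^2)$. By the chain rule, the mutual information $I$ between $\mathbf a$ and $(y_1,\ldots,y_T)$ satisfies $S\ge2(1-\rho^2)I$.

For $\beta\ge1$, bound the conditional entropy of $\mathbf a$ by its cross entropy with the Gaussian law $N(\hat{\mathbf a},\beta\mathbf A_{p,T}^{-1})$. This gives
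$$2I\ge2h(\mathbf a)+\mathbb E\ln D_{p,T}-p\ln(2\pi\beta)-X/\beta.$$
Substituting (11) and (13), and using $\rho^2\ln K=1$, we arrive at
$$S+X/\beta\ge p\ln K-2p\ln\ln K-p\ln\beta-Cp.\tag{15}$$
The theorem follows from (14) and (15) with $\beta=1$. ∎

### A.6 Proof of Proposition 1

The penalty amounts to $p$ additional rows with target zero. Hence (5) and (6) hold with $\mathbf M_t=\alpha\mathbf I+\mathbf A_{p,t}$ and $E_t=\min_{\mathbf a}\{L_t(\mathbf a)+\alpha\|\mathbf a\|^2\}$. They give
$$E_t-E_{t-1}=\frac{(\gamma_ty_t-\hat y_t)^2}{\gamma_t},\qquad1-\gamma_t=\boldsymbol\phi_t^\top\mathbf M_t^{-1}\boldsymbol\phi_t=\max_{\mathbf v\ne\mathbf0}\frac{(\mathbf v^\top\boldsymbol\phi_t)^2}{\mathbf v^\top\mathbf M_t\mathbf v}.\tag{16}$$
Let $G\ge1$ be an absolute constant, to be fixed below, and let $u=\lfloor\sqrt p/(eG)\rfloor$.

*Case 1: $\alpha\le e^{-u}$.* Let $J=\lfloor u/10\rfloor$ and $\varepsilon_j=10^{j-J-2}$. For large $p$, we have $\alpha\le\varepsilon_0^2$. Set $y_{jp}=1/2+\varepsilon_j$ for $1\le j\le J$, and set every other value to $1/2$. With $\mathbf e_k$ denoting the unit vectors, $L_T(\mathbf e_1)+\alpha\le4\cdot10^{-4}$.

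Consider $t=jp+k$ with $1\le j\le J$ and $1\le k<p$. Taking $\mathbf v=\mathbf e_k-\mathbf e_{k+1}$ in (16) gives
$$\gamma_t\le2\,\varepsilon_j^{-2}\sum_{i=0}^{j-1}\varepsilon_i^2\le\frac2{99}.$$
Writing $y_s=\mathbf e_1^\top\boldsymbol\phi_s+(y_s-y_{s-1})$ in $\mathbf b_{p,t-1}$, we have
$$\hat y_t=\gamma_t\,y_{t-1}+\boldsymbol\phi_t^\top\mathbf M_t^{-1}\Big(\sum_{s=1}^{t-1}\boldsymbol\phi_s(y_s-y_{s-1})-\alpha\mathbf e_1\Big).$$
By the Cauchy–Schwarz inequality, the last term has absolute value at most $(L_T(\mathbf e_1)+\alpha)^{1/2}\le0.02$. Thus $|\hat y_t|\le0.1$, while $y_t=1/2$. The regret is at least $0.16\,J(p-1)-1\ge c\,p^{3/2}$.

*Case 2: $\alpha>e^{-u}$.* Let $N=2p+1$ and $g=G/\sqrt p$. Let $\Omega$ be the set of multiples $x$ of $2\pi/N$ with $g<|x|<\pi$.

We use the theorem of Spencer (1985): for $N$ linear forms in at most $N$ variables with coefficients in $[-1,1]$, some choice of signs makes every form at most $C\sqrt N$ in absolute value. It provides an absolute constant $\beta>0$ and signs $s_x=s_{-x}$ such that the $N$-periodic sequence
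$$y_t=\frac\beta{\sqrt N}\sum_{x\in\Omega}s_xe^{itx}$$
lies in $[-1,1]$. With $Q_{\mathbf a}(z)=1-\sum_ka_kz^k$, the loss of $\mathbf a$ over one period is
$$\ell(\mathbf a)=\beta^2\sum_{x\in\Omega}|Q_{\mathbf a}(e^{ix})|^2.$$

We first exhibit a predictor with small loss. Let $q=\lfloor p/2\rfloor$ and $v=\cos^2(g/2)$, and let $\mathcal T_q$ be the Chebyshev polynomial. The real polynomial
$$Q(z)=2v^qz^q\,\mathcal T_q\!\left(\frac{(z+z^{-1})/2+1-v}{v}\right)$$
has degree at most $p$ and satisfies $Q(0)=1$. For $x\in\Omega$, we have $|Q(e^{ix})|\le2v^q\le2e^{-G^2/16}$. Hence
$$\min_{\mathbf a}L_T(\mathbf a)\le4\beta^2e^{-G^2/8}(T+N).\tag{17}$$

We next show that the penalized solutions have large loss. Let $\psi(x)=1-|u^{-1}\sum_{k=0}^{u-1}e^{ikx}|^2$. On $[-\pi,\pi]$, this trigonometric polynomial satisfies:

- $0\le\psi(x)\le\min(1,u^2x^2)$ everywhere;
- $\psi(x)\ge c\,u^2x^2$ for $|x|\le2\pi/u$;
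- $\psi(x)\ge1-\pi^2/(ux)^2$ for $|x|>2\pi/u$.

The mean of $\ln\psi$ is therefore at least $-C/u$. By the Fejér–Riesz theorem, $\psi(x)=|H(e^{ix})|^2$ for a polynomial $H$ of degree below $u$ without zeros in the open unit disk. Jensen's formula gives $|H(0)|^2\ge e^{-C/u}$.

The polynomial $F=(H/H(0))^u$ then has degree at most $p$, and $F(0)=1$. On the unit circle, $|F|\le C_0$ for an absolute constant $C_0$ that does not depend on $G$. For $|x|\le g$, we have $|F(e^{ix})|\le C_0(ug)^u\le C_0e^{-u}$.

Let $\mathbf a_j$ attain $E_{jN}$, where $jN\le T$. Since $\alpha\|\mathbf a_j\|^2\le T$, we have $|Q_{\mathbf a_j}|\le1+p^{3/2}e^{u/2}$ on the circle. The product $Q_{\mathbf a_j}F$ has degree below $N$, so its mean over the $N$th roots of unity is 1. For large $p$, the roots with $|x|\le g$ contribute at most $1/2$ in absolute value. Applying the Cauchy–Schwarz inequality to the other roots gives
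$$E_{jN}-E_{(j-1)N}\ge\ell(\mathbf a_j)\ge\eta N,\qquad\eta=\beta^2/(4C_0^2).$$

At a step $t$ of period $j\ge2$, the vector $\boldsymbol\phi_t$ has occurred at least $j$ times, so $1-\gamma_t\le1/j$. By (16),
$$E_t-E_{t-1}\le4(y_t-\hat y_t)^2+4/j^2.$$
The forecaster thus loses at least $\eta N/4-N/j^2$ in period $j$, and at least $\eta T/4-Cp$ in total.

Fix $G$ so that $4\beta^2e^{-G^2/8}\le\eta/8$. By (17), the regret is at least $\eta p^2/8-Cp$, which exceeds $c\,p^{3/2}$ for large $p$. ∎

### A.7 Proof of Corollary 1

Maintain a bound $b$, initially twice the largest absolute initial value. Run Algorithm 1 at scale $b$, and predict zero while $b=0$. Whenever $|y_t|>b$, set $b=2|y_t|$ and restart, with the last $p$ values as the initial values.

The step that triggers a restart costs at most the square of the new bound. By Theorem 1, a segment with bound $b$ has regret at most $b^2(p\ln^+(T/p)+47p)$. The minimum losses of the segments sum to at most $\min_{\mathbf a}L_T(\mathbf a)$. Each restart at least doubles $b$, so the values of $b^2$ sum to at most $\frac{16}3\max_ty_t^2$. The corollary follows. ∎

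### A.8 Proof of Corollary 2

Let $\hat y_t$ be the predictions of Algorithm 1, and let $d_t=\hat y_t-\mathbf a^\top\boldsymbol\phi_t$. We have
$$\mathbf s_T^\top\mathbf A_{p,T}^\dagger\mathbf s_T=L_T(\mathbf a)-\min_{\mathbf a'}L_T(\mathbf a')=\mathrm{Reg}_T+2\sum_{t=1}^T\big(d_t\xi_t-d_t^2/2\big).$$
Given the past, $\xi_t$ is centered and lies in an interval of length 2. By Hoeffding's lemma, $\exp\sum_{t\le T}(d_t\xi_t-d_t^2/2)$ is a supermartingale. By Ville's inequality, it stays below $1/\delta$ for all $T$ with probability at least $1-\delta$. Theorem 1 bounds the remaining term. ∎

### A.9 Proof of Theorem 3

For the upper bound, let $T=n+1-p$. For each $j=1,\ldots,T$, run Algorithm 1 on the last $p+j-1$ observations, so that $y_{n+1}$ is its $j$th target. Let $g$ be the average of these $T$ predictions of $y_{n+1}$. Then
$$\begin{aligned}\mathbb E(y_{n+1}-g)^2&\le\frac1T\sum_{j=1}^T\mathbb E(y_j-\hat y_j)^2\\&\le\min_{\mathbf a}\mathbb E(y_{n+1}-\mathbf a^\top\boldsymbol\phi_{n+1})^2+\frac{p\ln^+(T/p)+47p}{T}.\end{aligned}$$
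Here, the first inequality follows from convexity and stationarity, and the second from Theorem 1.

For the lower bound, use the construction of Section A.5 with $T=n$. By (14) and Theorem 1, $X\le p\ln K+51p$. Then (15) with $\beta=\ln K$ gives
$$S\ge p\ln K-3p\ln\ln K-Cp.\tag{18}$$

Given $\mathbf a$, concatenate independent blocks, each consisting of $n$ zeros followed by $n$ values generated as in Section A.5. Shift the result by an independent phase that is uniform on $\{1,\ldots,2n\}$. For each $\mathbf a$, this process is stationary.

Reveal the phase to the predictor. If the target is the $t$th generated value of a block, the $n$ observations consist of zeros and the first $t-1$ generated values of that block. Averaged over $\mathbf a$, the risk of any predictor is therefore at least $(\mathbb E\|\xi\|^2+S)/(2n)$.

The linear predictor $\mathbf a$ has expected loss $\mathbb E\|\xi\|^2+\mathbb E\|r\|^2$ on the generated values of a block. Its predictions on the subsequent zeros are entries of the convolution of $a$ with the last $p$ generated values, so they cost at most $\delta^2p\le p$. By (12), we obtain $\Delta(p,n)\ge(S-5p)/(2n)$. Together with (18), this gives the lower bound for large $K$. ∎
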